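\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{defnt}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{prob}{Problem}

\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\rank}{rank}

\title{Universality of Indecomposable {DP} Problems with Linear Dynamics\\
and Time-Varying Costs over Nonbinary Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tsakiris and Tarraf showed that a dynamic programming (DP) problem with linear
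dynamics, whose cost is additive over invariant subspaces, breaks into
independent subproblems when the input range splits along these subspaces.
We study the systems that admit no such splitting. Over a finite field with
$q\ge3$ elements, we prove that every one of them is universal. Let $\nu\ge2$ be
the dimension of the reachable subspace minus the number of inputs. By choosing
only the horizon and time-varying additive state costs, one can reproduce any
deterministic finite horizon DP problem with $q^{\nu-2}$ states, or prescribe the
value function, up to a constant, on a subspace of dimension $\nu-1$.
The simulation has polynomial overhead when the subsystems have bounded dimension
and the system matrix satisfies $\rank A=\rank A^2$. Along every efficiently
constructible sequence of such systems with $\nu_k\sim k$, the finite horizon
problem is therefore NP-hard, and the discounted problem with periodic costs is
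PSPACE-hard. Finally, for every finite field and every indecomposable system of
dimension $n$, we show that a $(\min,+)$ circuit for a horizon of at least $6n$
needs $q^{\nu}$ gates.
\end{abstract}

\section{Introduction}
\label{Sec:Introduction}

The work done by dynamic programming (DP) \cite{Bellman} grows exponentially with
the dimension of the state. When a system consists of many small subsystems and
the cost is a sum of their individual costs, one hopes to do much better.
Tsakiris and Tarraf \cite{TT} examined this hope for linear dynamics over an
arbitrary field, with finite state systems as their main motivation. Their
subsystems are invariant subspaces of the system matrix. They proved that the DP
problem decomposes if the range of the input matrix splits along these subspaces,
and that the condition is necessary when the system matrix is invertible.
Exact decompositions have since been studied for stochastic models
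\cite{ChenPeng,Diamond}, and approximate ones under decay of sensitivity
\cite{Sperl}.

The necessity statements in \cite{TT,ChenPeng} exclude one kind of structure,
a value function that is a sum over the given subsystems. They leave open whether
linearity and additivity can be exploited in some other way. The value function
might be additive in other coordinates, or have low rank, or involve only
interactions of low order. Some sparse patterns of coupling might admit a fast
algorithm of a different kind.

We show that none of this happens for all costs, provided that the field is
finite with at least three elements and the costs may vary with time. \emph{Every}
system whose input range does not split can simulate arbitrary nonlinear DP
problems, and only one dimension of its effective state is used up in doing so.
Under a rank condition, which holds for all invertible and all diagonalizable
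system matrices, the simulation is efficient for subsystems of bounded dimension.
The splitting of \cite{TT} is then the dividing line between independent
subproblems and general DP. One shared scalar input can carry a system across it.

Hardness results for planning \cite{Bylander} and for weakly coupled control
\cite{PT} construct dynamics that suit the reduction. Here the dynamics are given,
and only the costs can be chosen. The closest precedent known to us is the theory
of universal spin models of De las Cuevas and Cubitt \cite{DC}; see also
\cite{Reinhart}. We borrow their use of a flag that marks the configurations to be
charged. We also use the standard device of turning the minimizers of a cost into
a constraint \cite{FZ}. Those simulations enlarge the lattice polynomially, and the
criterion of \cite{DC} requires a reduction from satisfiability for the model at
hand. We cannot enlarge the state, and our only structural information is
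that a subspace does not split. We obtain the simulation from a connectivity
theorem for the linear operations that costs can force, together with a method of
carrying a flag through the system in a single spare dimension.

We complement this with a lower bound for $(\min,+)$ circuits that holds for each
individual system, in the spirit of Korhonen's bounds for independent sets
\cite{Korhonen}. Its counting step is standard \cite{JS,Mengel}, as is the
connectivity function of a linear code \cite{Kashyap}. What we add is the
evaluation of that function on the space of trajectories. None of our results
relies on the Exponential Time Hypothesis, which has recently been refuted
(see \cite{MIT}).

Section \ref{Sec:Setup} sets up the problem, and Section \ref{Sec:Simulations}
defines simulation and universality. The results are stated in Section
\ref{Sec:MainResults} and proved in Section \ref{Sec:Derivation}. Section
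\ref{Sec:Examples} contains two examples, and Section \ref{Sec:Future} lists what
remains open.

{\it Notation:}
$\F$ is a finite field with $q$ elements and characteristic $p$.
$\R(B)$ and $\mathcal N(B)$ are the range and null space of a linear map $B$, and
$\X^*$ is the dual of $\X$. For $\X=\oplus_{i\in\I}\X_i$ and $S\subseteq\I$, we
write $S^c=\I\setminus S$ and $\X_S=\oplus_{i\in S}\X_i$. The corresponding
projections are $\rho_i$ and $\rho_S$. A linear functional on $\X$ is \emph{local}
if it factors through one $\rho_i$. A function on $\X$ is \emph{separable} if it
is a sum of functions of the individual components $\rho_ix$. The bracket
$[\,\cdot\,]$ equals $1$ if the enclosed statement holds and $0$ otherwise.

\section{Problem Setup \& Statement}
\label{Sec:Setup}

\subsection{Setup}

Let $\X$ and $\mathcal U$ be vector spaces over $\F$ of dimensions $n$ and $m$.
By a \emph{system} we mean a state transition equation
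\begin{equation}
\label{Eq:System}
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\X,\quad u_t\in\mathcal U,
\end{equation}
with $B$ injective, together with a decomposition $\X=\oplus_{i\in\I}\X_i$,
$\I=\{1,\dots,r\}$, such that $A\X_i\subseteq\X_i$ and $1\le\dim\X_i\le d$.

\begin{prob}
\label{Prob:DP}
Given a system, a horizon $T$, tables $g_{i,t}:\X_i\to\mathbb R_+$ and an initial
state $x_0$, compute
\[
J^*(x_0)=\min_{u_0,\dots,u_{T-1}}\ \sum_{t=0}^{T}g_t(x_t),
\qquad g_t(x)=\sum_{i\in\I}g_{i,t}(\rho_ix).
\]
\end{prob}

\begin{remark}
The cost in \cite{TT} is time-invariant and vanishes only at the origin.
Problem \ref{Prob:DP} takes that form once each subsystem is given an uncontrolled
clock. Replace $\X_i$ by $\X_i\oplus\F^k$, where $k=\lceil\log_q(T+2)\rceil$.
Identify $\F^k$ with a field, let $A$ act on it as multiplication by a primitive
element $\theta$, and start it at $1$. Put $g_i(\xi,\theta^t)=1+g_{i,t}(\xi)$ for
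$0\le t\le T$, $g_i(0,0)=0$, and $g_i=1$ elsewhere. This adds $r(T+1)$ to $J^*$ and
changes neither the input range nor the reachable subspace.
\end{remark}

\subsection{The DP Solution}

Let $\W=\R(B)$, let $\C=\sum_{k\ge0}A^k\W$ be the reachable subspace, and put
\[
\nu=\dim\C-m .
\]
Bellman's recursion reads $J_T^*=g_T$ and
$J_t^*(x)=g_t(x)+\min_{w\in\W}J_{t+1}^*(Ax+w)$.
The last term depends only on $Ax$ modulo $\W$. On $\C$ it is therefore a function
of $\nu$ linear coordinates, and we regard $\nu$ as the effective dimension of the
state.

\begin{defnt}
A set $S\subseteq\I$ \emph{splits} the system if $\rho_S\W\subseteq\W$, that is, if
$\W=(\W\cap\X_S)\oplus(\W\cap\X_{S^c})$. The system is \emph{indecomposable} if
only $\emptyset$ and $\I$ split it.
\end{defnt}

Splitting sets are closed under complement and intersection, so the minimal
nonempty ones partition $\I$. This is the finest grouping of the subsystems that
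satisfies the range condition of \cite[Theorem 1]{TT}. The groups are controlled
independently, $J^*$ is the sum of their optimal costs, and each group is an
indecomposable system.

We measure the coupling by the \emph{width}
\[
\omega=\max_{S=\{1,\dots,i\},\ i\in\I}
\big(m-\dim(\W\cap\X_S)-\dim(\W\cap\X_{S^c})\big).
\]
It is at most $m-\sum_i\dim(\W\cap\X_i)$, the number of shared inputs.

\subsection{Problem Statement}

{\bf Once a system has been split as far as possible, what structure is left in the
value functions of an indecomposable piece, and how hard is its DP problem?}

\section{DP Simulations}
\label{Sec:Simulations}

\subsection{A Family of Target Problems}

We describe general DP problems by guarded rules, as is customary in planning
\cite{Bylander}. No linearity or separability is involved.

\begin{defnt}
A \emph{rule} on $\ell$ digits consists of a guard, a vector $v\in\F^\ell$ and a
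cost $c\ge0$. The guard prescribes the values of some, possibly none, of the digits
of $z\in\F^\ell$. To fire the rule is to pay $c$ and replace $z$ by $z+v$.
When its guard holds, a \emph{forced} rule must be fired and an \emph{optional}
rule may be fired. When its guard fails, a rule does nothing.
A \emph{program} $\Pi$ is a finite sequence of rules, each considered once, in
order. Its \emph{value} $V_\Pi(z)$ is the least total cost of a run from $z$.
\end{defnt}

Bellman's recursion evaluates a program of $L$ rules with $O(Lq^\ell)$ table
operations.

\subsection{Proposed Notion of Universality}

\begin{defnt}
\label{Def:Universal}
A system is \emph{universal with overhead $\tau$} if there are a subspace
$\Z\subseteq\C$ and a linear identification of $\Z$ with $\F^{\nu-1}$ with the
following property. For every program $\Pi$ of $L\ge1$ rules on $\nu-1$ digits,
there are a horizon $T\le\tau L$, tables $g_{i,t}$ and a constant $\kappa$ such that
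\begin{equation}
\label{Eq:Simulation}
J^*(z)=\kappa+V_\Pi(z)\qquad\text{for all }z\in\Z .
\end{equation}
\end{defnt}

The maps $A$ and $B$, the subsystems and the subspace $\Z$ are all fixed before the
program is chosen.

\section{Main Results}
\label{Sec:MainResults}

Our main theorem says that indecomposability alone implies universality.

\begin{thm}
\label{Thm:Universal}
Let $q\ge3$. Every indecomposable system with $\nu\ge2$ is universal with some
finite overhead $\tau$. If moreover
\begin{equation}
\label{Eq:Rank}
\rank A=\rank A^2,
\end{equation}
then one can take $\tau=n^3q^{O(d^2)}$. In that case, for programs with integer
costs, the subspace $\Z$, its coordinates, the tables and $\kappa$ can be computed
in time polynomial in $n$, $q^{d^2}$ and the size of the program.
\end{thm}

Condition (\ref{Eq:Rank}) holds whenever $A$ is invertible or diagonalizable, and in
particular whenever $d=1$. The next statement does not need it.

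\begin{cor}
\label{Cor:Functions}
Let $q\ge3$, and consider an indecomposable system with $\nu\ge2$. For a suitable
horizon and suitable tables, and up to an additive constant, $J^*$ equals
\begin{enumerate}[(a)]
\item any given real function on $\Z$;
\item on a fixed hyperplane of $\Z$, the optimal cost of any given deterministic
finite horizon DP problem with state set $\F^{\nu-2}$. The simulating program has
one rule for each transition of each stage, two more rules per stage, and one rule
for each terminal state.
\end{enumerate}
\end{cor}

Since $J^*-g_0$ depends on only $\nu$ coordinates of $\C$, the dimension $\nu-1$ is
within one of the most that it could accommodate. In the opposite direction,
Problem \ref{Prob:DP} is itself a program. This is a form of Wolf's syndrome
trellis \cite{Wolf}.

\begin{lemma}
\label{Lemma:Upper}
For every $q$ and every system, an instance of Problem \ref{Prob:DP} can be
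transformed in polynomial time into a program of $T(nq^d)^{O(1)}$ rules on
$\nu+\omega+d+1$ digits whose value at $0$ is $J^*(x_0)$. In particular, it can be
solved with $T(nq^d)^{O(1)}q^{\nu+\omega}$ operations.
\end{lemma}

To compare running times, fix $q$ and take all costs to be rational. The
\emph{exponent} of a class of instances of Problem \ref{Prob:DP} is the infimum of
the numbers $\eta\ge0$ for which some algorithm solves the class in time
$q^{\eta\nu}$ times a polynomial in the input length. Let $\eta_q\in[0,1]$ be the
exponent of evaluating arbitrary programs, defined in the same way with $\ell$ in
place of $\nu$.

\begin{thm}
\label{Thm:Families}
Fix $q\ge3$ and $d$. Consider any sequence of indecomposable systems satisfying
(\ref{Eq:Rank}), whose $k$-th member can be constructed in time polynomial in $k$,
and for which $\nu_k/k\to1$. Restrict Problem \ref{Prob:DP} to these systems.
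\begin{enumerate}[(a)]
\item Its exponent is at least $\eta_q$, and equals $\eta_q$ if $\omega_k=o(k)$.
\item It is NP-hard. If its exponent is less than $1$, then for some $\epsilon>0$
satisfiability of CNF formulas with $N$ variables and clauses of unrestricted width
can be decided in time $(2-\epsilon)^N$ times a polynomial in the formula length.
\item For any fixed rational $\alpha\in(0,1)$, it is PSPACE-hard to compute the
minimum of $\sum_{t\ge1}\alpha^tg_t(x_t)$ when the separable costs $g_t$ are
periodic in $t$ and one period is given as input.
\end{enumerate}
\end{thm}

Thus all such sequences of sublinear width have the same exponent. An improvement
on the exponent $1$ for any one of them would improve on Bellman's recursion for
all programs. We do not determine $\eta_q$.

For two standard classes of methods we have unconditional bounds. A
\emph{$(\min,+)$ circuit} has the entries $g_{i,t}(\xi)$, $1\le t\le T$, as inputs,
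and gates that return the minimum or the sum of two arguments. Such circuits model
DP algorithms that use only these two operations, with any choice of subproblems.
The \emph{trajectory polytope} is the convex hull of the vectors
$([\rho_ix_t=\xi])_{i,t,\xi}$ over all trajectories from $x_0=0$. Exact linear
programming formulations are polyhedra that project onto it.

\begin{thm}
\label{Thm:Unconditional}
Consider an indecomposable system, with $x_0=0$ and $g_0=0$.
\begin{enumerate}[(a)]
\item For any $q$, any $A$ and any $T\ge6n$, every $(\min,+)$ circuit that computes
$J^*(0)$ for all real tables has at least $q^\nu$ gates.
\item If $q\ge3$, $\nu\ge2$ and $T\ge2\tau\nu^2$, with $\tau$ the overhead obtained
in the proof of Theorem \ref{Thm:Universal}, then every polyhedron that projects
onto the trajectory polytope needs at least $(3/2)^{\nu-1}$ inequalities.
\end{enumerate}
\end{thm}

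\section{Derivation of Results}
\label{Sec:Derivation}

The cost does not see the input, so we cannot simply order the system to apply
$u=0$. Our first task is to preserve the effective state using local constraints
on $x_t$ alone. Let $\W'=\{x\in\C: Ax\in\W\}$. We will repeatedly use the fact that
no vector space is the union of two proper subspaces.

\begin{prop}
\label{Prop:Dimensions}
We have $\dim\W'=m$, and $\dim\rho_S\W'\le\dim\rho_S\W$ for all $S\subseteq\I$.
\end{prop}

\begin{proof}
Since $\C=A\C+\W$ and $\rho_S$ commutes with $A$, the map
$\rho_S\C\to\rho_S\C/\rho_S\W$ induced by $A$ is onto. Its kernel thus has
dimension $\dim\rho_S\W$. This kernel contains $\rho_S\W'$, and equals $\W'$ when
$S=\I$.
\end{proof}

\begin{prop}
\label{Prop:Hold}
There are local functionals $\psi_1,\dots,\psi_m$ such that
$\K=\{x\in\C:\psi_1(x)=\dots=\psi_m(x)=0\}$ satisfies
\[
\C=\K\oplus\W=\K\oplus\W'.
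\]
Let $P$ and $P'$ be the projections of $\C$ onto $\K$ along $\W$ and $\W'$.
Then $M=PA|_{\K}$ is invertible and $PA=MP'$ on $\C$. Under (\ref{Eq:Rank}), the
functionals can be chosen, in polynomial time, so that $M^N=I$ for a known
$N\le pnq^{d^2}$.
\end{prop}

\begin{proof}
Local functionals span $\X^*$, so some $m$ of them restrict to a basis of
$(\W')^*$. Let the $e$-th one belong to subsystem $i(e)$. If $k$ of them belong to
subsystems in $S$, then $k\le\dim\rho_S\W'\le\dim\rho_S\W$. The last number is the
dimension of the span of the restrictions to $\W$ of all local functionals of the
subsystems in $S$. By Rado's theorem \cite{Rado}, a finite list of sets of vectors
has linearly independent representatives if every $k$ of the sets together span
dimension at least $k$. Hence some tuple in $\prod_e\X_{i(e)}^*$ restricts to a
basis of $\W^*$.

The determinants of the restrictions to $\W$ and to $\W'$ are therefore two nonzero
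multilinear forms on $\prod_e\X_{i(e)}^*$. Fix their arguments one at a time. At
each step, the choices that make one of the forms vanish identically lie in two
proper subspaces, and so can be avoided. The resulting tuple gives both direct sums.
Since $PA$ vanishes on $\W'$, we have $PA=MP'$. The kernel of $M$ is
$\K\cap\W'=0$.

Under (\ref{Eq:Rank}) we make a different choice. Each $\X_i$ is now the direct sum
of $\X_i\cap\mathcal N(A)$ and $\X_i\cap\R(A)$, and $A$ is invertible on the latter.
List all these pieces as $D_1,D_2,\dots$, with those in $\mathcal N(A)$ first, and
write $D_{\ge j}=\oplus_{k\ge j}D_k$. Let $W_j$ be the projection of
$\W\cap D_{\ge j}$ to $D_j$, and choose a complement $Y_j$ of $W_j$ in $D_j$.
If $D_j\subseteq\R(A)$, choose $Y_j$ to be a complement of
$\{x\in D_j:Ax\in W_j\}$ as well. This is possible because two subspaces of equal
dimension have a common complement.

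Put $\Y=\oplus_jY_j$. The first nonzero component of a vector in $\Y\cap\W$ would
lie in $Y_j\cap W_j$, so $\Y\cap\W=0$. Since
$\sum_{k\ge j}\dim W_k=\dim(\W\cap D_{\ge j})$, we obtain
\[
D_{\ge j}=(\Y\cap D_{\ge j})\oplus(\W\cap D_{\ge j})\quad\text{for all }j.
\]
So the projection $Q$ of $\X$ onto $\Y$ along $\W$ preserves $D_{\ge j}$, and acts on
$D_{\ge j}/D_{\ge j+1}$ as the projection onto $Y_j$ along $W_j$. It follows that
$QA$ acts on $\Y\cap\R(A)$ by a block triangular matrix, with invertible diagonal
blocks of size at most $d$.

Take for the $\psi_e$ bases of the annihilators of the $Y_j$ in $D_j^*$. Then
$\K=\Y\cap\C=Q\C=QA\C\subseteq\Y\cap\R(A)$. Hence $M$ is a restriction of the
triangular map above. It is injective, so $\K$ is also a complement of $\W'$.
Its eigenvalues are nonzero and have degree at most $d$ over $\F$, so $M^{N_0}$ is
unipotent for $N_0=\prod_{k\le d}(q^k-1)\le q^{d^2}$. Let $N$ be $N_0$ times the
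least power of $p$ that is at least $n$.
\end{proof}

Fix these functionals and an $N\ge1$ with $M^N=I$. Without (\ref{Eq:Rank}), such an
$N$ still exists because $\K$ is finite. Note that $\dim\K=\nu$.

A \emph{segment} is a finite trajectory $x_1,\dots,x_k$ in $\C$. Its \emph{entry} is
$Px_1$ and its \emph{exit} is $PAx_k$. The dynamics say exactly that
$Px_{t+1}=PAx_t$. So one segment can follow another if and only if its entry is the
exit of the other.

A \emph{gadget} of length $k$ is a sequence of separable \emph{penalties}
$\varphi_1,\dots,\varphi_k$, whose tables have entries in $\mathbb Z\cup\{\infty\}$,
such that $\sum_t\varphi_t(x_t)\ge0$ on every segment. A segment is
\emph{admissible} if this sum is zero. A concatenation of gadgets is a gadget, and a
segment is admissible for it exactly when each of its parts is admissible. A gadget
\emph{applies} a map of $\K$ if the (entry, exit) pairs of its admissible segments
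form the graph of that map.

The simplest gadgets only impose constraints $f(x_t)=0$, with $f$ local, through
penalties $0$ and $\infty$. A \emph{probe} in such a gadget is the value of a
specified local functional at a specified time. The gadget \emph{reads} $b\in\K^*$,
or \emph{writes} $a\in\K$, if the triples (entry, probe, exit) of its admissible
segments form the set
\[
\{(y,b(y),y):y\in\K\},\qquad\text{respectively}\qquad
\{(y,s,y+sa):y\in\K,\ s\in\F\}.
\]
Rescaling the probe rescales $b$ or $a$. Any function of a probe is separable, so it
can be used in a penalty or a cost.

The next proposition is the only place where the proof of Theorem
\ref{Thm:Universal} uses indecomposability.

\begin{prop}
\label{Prop:Connected}
Suppose that the system is indecomposable and $\nu\ge1$. There are spanning sets
$\mathcal A\subseteq\K\setminus\{0\}$ and $\mathcal B\subseteq\K^*\setminus\{0\}$,
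of size $O(n^2q^{2d})$, whose elements can be written, respectively read, in at most
$(p+1)N$ steps, and such that the bipartite graph joining $a\in\mathcal A$ to
$b\in\mathcal B$ when $b(a)\ne0$ is connected.
\end{prop}

\begin{proof}
Let $w_1,\dots,w_m$ be the basis of $\W$ dual to the $\psi_e$. Put $a_e=P'w_e$, and
put $b_f=f|_\K$ for each local functional $f$. A state with entry $y$ has the form
$x=y+\sum_es_ew_e$, where $s_e=\psi_e(x)$, and
\begin{equation}
\label{Eq:Round}
f(x)=b_f(y)+\sum_es_ef(w_e),\qquad P'x=y+\sum_es_ea_e .
\end{equation}
A \emph{hold} is a step at which all $\psi_e$ are constrained to vanish. It applies
$M$. A \emph{round} is one step $x$, subject to constraints of our choice, followed
by $N-1$ holds. Its exit is $M^NP'x=P'x$.

\emph{Basic operations.} The round with all $s_e=0$ and probe $f$ reads $b_f$.
The round with only $s_e$ free and probe $\psi_e$ writes $a_e$. Preceded by $N-k$
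holds and followed by $k$ holds, it writes $M^ka_e$, where $k$ is reduced modulo
$N$. The vectors $M^ka_e$ with $0\le k<\nu$ span an $M$-invariant subspace $\K_0$
that contains $P'\W$. Since $PA=MP'$, the subspace $\K_0+\W$ is $A$-invariant, and
hence equals $\C$. So these vectors span $\K$. The $b_f$ span $\K^*$.

\emph{Further operations.} Let $\Gamma$ be the bipartite graph on the indices $e$
and the nonzero local functionals $f$, with an edge when $f(w_e)\ne0$. Call $e$
\emph{active} if $a_e\ne0$, and $f$ active if $b_f\ne0$. For each pair of distinct
active vertices that are joined by a path with no active interior vertex, fix a
shortest such path. It has no chords. Consider the round that imposes $s_e=0$ for all
indices off the path, and $f(x)=0$ for all functionals in its interior. By
(\ref{Eq:Round}), the amplitudes $s_e$ on the path are then fixed nonzero multiples
of one free parameter. Below, $\gamma$ denotes a nonzero scalar.
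\begin{enumerate}[(i)]
\item If the ends are $e$ and $e'$, the round with probe $\psi_e$ writes
$a_e+\gamma a_{e'}$.
\item If the ends are $f$ and $f'$, impose also $f(x)=0$. The parameter becomes a
fixed nonzero multiple of $b_f(y)$, and the exit is $y$. With probe $f'$, the round
reads $b_{f'}+\gamma b_f$.
\item If the ends are $f$ and $e$, impose also $f(x)=0$. The round applies
$U:y\mapsto y+\gamma b_f(y)a_e$. Suppose that $b_f(a_e)=0$, so that $U^p=I$.
Choose $f'$ with $b_{f'}(a_e)\ne0$. Applying $U$, reading $b_{f'}$, and applying $U$
another $p-1$ times reads $b_{f'}+\gamma b_{f'}(a_e)b_f$.
\end{enumerate}
Let $\mathcal A$ and $\mathcal B$ consist of all nonzero vectors and functionals
obtained so far. Only connectivity remains to be proved.

\emph{Connectivity.} Suppose that $\mathcal A\cup\mathcal B$ can be colored with
colors $1$ and $2$, both used, with no edge between the colors. Let $\K_j$ be the span
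of the vectors of color $j$. A functional of color $j$ vanishes on $\K_{3-j}$. Since
both sets span, $\K=\K_1\oplus\K_2$ and no vertex is isolated. In particular, both
$\K_j$ are nonzero.

Every element of $\mathcal A$ lies in one $\K_j$, and every element of $\mathcal B$
vanishes on exactly one $\K_j$. A combination, with nonzero coefficients, of two
vectors or two functionals of different colors is nonzero and lacks this property.
It therefore cannot be among those obtained above. Give each active vertex of
$\Gamma$ the color of its $a_e$ or $b_f$. In cases (i) and (ii), the ends of the path
must have the same color. In case (iii), either $b_f(a_e)\ne0$, or $b_{f'}$ has the
color of both $a_e$ and $b_f$. Again the ends have the same color. Any path between
active vertices can be cut at its active vertices, so the coloring extends to one
that is constant on each component of $\Gamma$.

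Let $\C_j$ be the span of $\K_j$ and the $w_e$ of color $j$. A local functional of
color $j$ vanishes on $\C_{3-j}$. Thus each $\X_i^*$ is the union of the annihilators
of $\rho_i\C_1$ and $\rho_i\C_2$, and so equals one of them. Let
$S=\{i:\rho_i\C_1\ne0\}$. Then $\C_1\subseteq\X_S$ and $\C_2\subseteq\X_{S^c}$, so
$S\ne\emptyset,\I$, and $\rho_Sw_e\in\{0,w_e\}$ for all $e$. Hence $S$ splits the
system, which is a contradiction.
\end{proof}

We next build a nonlinear operation. The idea is to charge for a move and to refund
the charge only to the states that are allowed to make it.

\begin{prop}
\label{Prop:Shift}
Suppose that $a$ can be written, that $b$ and $b'$ can be read, and that
$b(a)=b'(a)=1$. We allow $b'=b$. Put $\sigma=b'-b$. For any $\gamma\in\F$ and any
$\delta:\F\to\F\setminus\{0\}$, a gadget made of $5q+1$ reads and writes applies the
\emph{shift}
\[
y\ \longmapsto\
\begin{cases}
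y+\delta(\sigma(y))\,a,& b(y)=\gamma,\\
y,& b(y)\ne\gamma.
\end{cases}
\]
\end{prop}

\begin{proof}
There is one stage for each $\sigma_0\in\F$. It reads $b$ and $b'$, writes $a$, and
reads $b$ and $b'$ again. Let $y$ be its entry and $y^+=y+sa$ its exit. Restrict $s$
to $\{0,\delta(\sigma_0)\}$ by an infinite penalty, and add the penalty
\[
2[s\ne0]-[b(y)=\gamma]-[b'(y)=\gamma+\sigma_0]
+[b(y^+)=\gamma]+[b'(y^+)=\gamma+\sigma_0].
\]
Each term is a function of one probe. If $s=0$, the sum is zero. If $s\ne0$, it is
nonnegative, and it vanishes exactly when $b(y)=\gamma$ and
$b'(y)=\gamma+\sigma_0$. So the stage is a gadget. It lets every state stay, and lets
exactly the states with $b=\gamma$ and $\sigma=\sigma_0$ move by
$\delta(\sigma_0)a$.

After the $q$ stages, read $b$ and add the penalty $[b=\gamma]$. A state with
$b\ne\gamma$ can never move. A state with $b=\gamma$ has one opportunity to move,
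must take it, and cannot move again.
\end{proof}

From here until the end of the proof of Theorem \ref{Thm:Universal}, assume its
hypotheses. Take a spanning tree $\Theta$ of the graph in Proposition
\ref{Prop:Connected}, rooted at some $b_0\in\mathcal B$. Rescale its vertices, working
outwards from the root, so that $b(a)=1$ on every edge. The word \emph{neighbor} will
refer to $\Theta$. Define
\[
\Z=\mathcal N(b_0)\subseteq\K,\qquad\dim\Z=\nu-1 .
\]
For each functional $b$ in the tree we define an isomorphism
$\iota_b:\Z\to\mathcal N(b)$. Let $\iota_{b_0}$ be the identity. If $b'$ has parent
$a$ and grandparent $b$, let
\[
\iota_{b'}z=\iota_bz-b'(\iota_bz)\,a .
\]
The line $\iota_bz+\F a$ is then the same for all neighbors $b$ of $a$.

\begin{prop}
\label{Prop:Span}
\begin{enumerate}[(a)]
\item The functionals $b'\circ\iota_b$, where $b$ is the grandparent of $b'$, span
$\Z^*$.
\item The vectors $\iota_b^{-1}(a'-a)$, where $a$ and $a'$ are neighbors of $b$, span
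$\Z$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) If all these functionals vanish at $z$, induction from the root gives
$\iota_bz=z$, and hence $b(z)=0$, for every $b$. Since $\mathcal B$ spans, $z=0$.

(b) Let $\mu\in\Z^*$ vanish on all these vectors. For each $a$, define
$\mu_a\in\K^*$ by $\mu_a(\iota_bz+sa)=\mu(z)$, $s\in\F$. This does not depend on the
neighbor $b$ of $a$. If $a$ and $a'$ have a common neighbor $b$, then $\mu_a$ and
$\mu_{a'}$ agree on $\mathcal N(b)$. They also agree at $a'$, because
$\mu_a(a')=\mu(\iota_b^{-1}(a'-a))=0$. Hence they are equal. As $\Theta$ is
connected, all the $\mu_a$ coincide. This common functional vanishes on the spanning
set $\mathcal A$, so $\mu=0$.
\end{proof}

Choose a basis of $\Z^*$ among the functionals in (a). These are the digits that
identify $\Z$ with $\F^{\nu-1}$. The remaining dimension of $\K$ will carry a flag.
A \emph{position} is an edge $(b,a)$ of $\Theta$. At this position, we encode data
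$z\in\Z$ and a flag $\beta\in\{0,1\}$ by
\[
y=\iota_bz+\beta a,\qquad\text{so that }b(y)=\beta .
\]
The following proposition is the only step that needs $q\ge3$.

\begin{prop}
\label{Prop:Flag}
Let $(b,a)$ be a position, and let $\sigma_0,\gamma\in\F$. Let $b'$ denote any other
neighbor of $a$, and $a'$ any other neighbor of $b$. Each of the following operations
on encoded states is a composition of $O(q)$ shifts:
\begin{enumerate}[(a)]
\item set $\beta$ to $0$ unless $b'(\iota_bz)=\sigma_0$;
\item replace $\beta$ by $1-\beta$ if $b'(\iota_bz)=\sigma_0$;
\item pass to the position $(b',a)$, keeping $z$ and $\beta$;
\item add $\gamma\,\iota_b^{-1}(a'-a)$ to $z$ if $\beta=1$;
\item pass to the position $(b,a')$, keeping $z$ and $\beta$.
\end{enumerate}
\end{prop}

\begin{proof}
In (a)--(c) all shifts are along $a$. They preserve the line $\iota_bz+\F a$, on which
$\sigma=b'-b$ has the constant value $b'(\iota_bz)$. Either $b$ or $b'$ serves as a
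coordinate on this line. By Proposition \ref{Prop:Shift}, we can send the point with
a given value of either coordinate to any other point, chosen as a function of
$\sigma$. Where that point is unoccupied, the choice is immaterial. Fix
$\zeta\in\F\setminus\{0,1\}$.

(a) Send $b=1$ to $b=\zeta$. Then send $b=\zeta$ to $b=1$ if $\sigma=\sigma_0$, and to
$b=0$ otherwise.

(b) The only encoded states with $b'=\sigma_0+1$ are those with
$(\beta,\sigma)=(1,\sigma_0)$ or $(0,\sigma_0+1)$. First send these to $b=\zeta$.
Next send $b=0$ to $b=1$ if $\sigma=\sigma_0$, and to $b=\zeta$ otherwise. Finally send
$b=\zeta$ to $b=0$. The successive values of $b$ are
\[
\begin{array}{l|ll}
 & \beta=0 & \beta=1\\ \hline
\sigma=\sigma_0   & 0,\ 0,\ 1,\ 1 & 1,\ \zeta,\ \zeta,\ 0\\
\sigma=\sigma_0+1 & 0,\ \zeta,\ \zeta,\ 0 & 1,\ 1,\ 1,\ 1\\
\text{other }\sigma & 0,\ 0,\ \zeta,\ 0 & 1,\ 1,\ 1,\ 1 .
\end{array}
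\]

(c) On each line, follow the two points that encode $\beta=0$ and $\beta=1$. Their
$b'$-coordinates are initially $\sigma$ and $\sigma+1$. For each $\xi\notin\{0,1\}$ in
turn, if one of them is at $b'=\xi$, send it to a value $b'\in\{0,1\}$ that the other
does not occupy. At every stage the two coordinates depend only on $\sigma$, so this
is a shift. In the end the two points occupy $b'=0$ and $b'=1$, in an order that
depends only on $\sigma$. They are now encoded states at $(b',a)$, with data $z$.
For each $\sigma$ that gives the wrong order, apply (b) at $(b',a)$ with the roles of
$b$ and $b'$ exchanged, noting that $b(\iota_{b'}z)=-\sigma$.

(d) Choose $\theta\in\F\setminus\{-1,\gamma-1\}$. Shift the hyperplane $b=1$ by
$\theta a'$, then the hyperplane $b=1+\theta$ by $-\gamma a$, and then the hyperplane
$b=1+\theta-\gamma$ by $(\gamma-\theta)a'$. Omit any shift by zero. None of these
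hyperplanes is $b=0$, so states with $\beta=0$ are fixed. States with $\beta=1$ are
translated by $\gamma(a'-a)$.

(e) The map in (d) with $\gamma=1$ sends $\iota_bz+\beta a$ to $\iota_bz+\beta a'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Universal}]
Fix a position $(b_0,a_0)$. A depth-first traversal of $\Theta$ gives a \emph{tour}:
a sequence of $O(|\Theta|)$ moves of types (c) and (e) in Proposition
\ref{Prop:Flag} that visits every position and returns to $(b_0,a_0)$. Given an entry
$z\in\Z$, the following gadget executes a rule with vector $v$ and cost $c$.
\begin{enumerate}
\item Write $a_0$, restricting the probe to $\{1\}$ if the rule is forced and to
$\{0,1\}$ if it is optional. This sets the flag.
\item Make a tour. For each digit in the guard, apply operation (a) once, at the
position where that digit is available. Now $\beta=1$ exactly when the rule is to be
fired.
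\item Read $b_0$, and attach the \emph{charge} $c\,[\beta=1]$ to the probe. Charges are
kept separate from penalties.
\item Express $v$ in a basis chosen from the vectors of Proposition
\ref{Prop:Span}(b). Make a second tour, applying operation (d) once for each basis
vector. This adds $v$ to $z$ if $\beta=1$.
\item Shift the hyperplane $b_0=1$ by $-a_0$. The exit is the new value of $z$.
\end{enumerate}
Put $g_0=0$. Starting at time $1$, concatenate $N-1$ holds and the gadgets of the $L$
rules. If $x_0=z\in\Z$, all trajectories stay in $\C$ and $Px_1=Mz$. After the holds,
the first rule has entry $M^Nz=z$. Every admissible trajectory thus executes a run of
$\Pi$ from $z$, every run arises in this way, and the total charge is the cost of the
run.

Replace each infinite entry of the penalty tables by an integer larger than the sum of
the absolute values of all their finite entries. The total penalty is still $0$ on
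admissible trajectories, and is at least $1$ on all others. Let $\Lambda$ be one more
than the sum of the costs of all rules. Let $g_t$ be $\Lambda\varphi_t$ plus the charge
at time $t$, with a constant added to each table to make it nonnegative, and let
$\kappa$ be the sum of these constants. An admissible trajectory costs less than
$\kappa+\Lambda$, and any other costs at least $\kappa+\Lambda$. This proves
(\ref{Eq:Simulation}).

A rule uses $O(q|\Theta|)$ shifts. Each has $O(q)$ reads and writes of length at most
$(p+1)N$. So $\tau=O(n^2q^{2d+3}N)$, which is $n^3q^{O(d^2)}$ under (\ref{Eq:Rank}).
In that case all choices above are made by linear algebra and graph search, within the
stated time.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor:Functions}]
By adding constants, we may assume that all given costs are nonnegative. For (a), use
one forced rule for each point of $\Z$, with that point as its guard, $v=0$, and the
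desired value as its cost.

For (b), write $z=(\xi,j)$ with $\xi\in\F^{\nu-2}$, and start with $j=0$. For each
transition $\xi\to\xi'$ of a stage, use an optional rule that takes $(\xi,0)$ to
$(\xi',1)$ at the cost of the transition. Follow these by a forced rule of prohibitive
cost with guard $j=0$, and a forced rule that takes $j=1$ to $j=0$. An optimal run
makes exactly one transition per stage. The terminal cost is handled as in (a).
\end{proof}

For the remaining results, let $\mathcal T$ be the linear space of trajectories
$(x_1,\dots,x_T)$ from $x_0=0$. Their components are indexed by
$\Omega=\I\times\{1,\dots,T\}$. The \emph{truncation} of a trajectory to
$E\subseteq\Omega$ is obtained by setting all components outside $E$ to zero. Let
$\lambda(E)$ be the codimension in $\mathcal T$ of the subspace of trajectories whose
truncation to $E$ lies in $\mathcal T$. By linearity,
$\lambda(E)=\lambda(\Omega\setminus E)$.

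\begin{prop}
\label{Prop:Cuts}
Let $q$ and $A$ be arbitrary.
\begin{enumerate}[(a)]
\item Order $\Omega$ by time, and within each time by subsystem. Every initial
interval $E$ satisfies $\lambda(E)\le\nu+\omega$.
\item If the system is indecomposable, $T\ge6n$ and
$|\Omega|/3\le|E|\le2|\Omega|/3$, then $\lambda(E)\ge\nu$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $E$ consist of all times before $t$, together with the subsystems
$S=\{1,\dots,i\}$ at time $t$. If $x_t\in(\W'\cap\X_S)\oplus(\W\cap\X_{S^c})$, then
$(x_1,\dots,x_{t-1},\rho_Sx_t,0,\dots,0)$ is a trajectory. Proposition
\ref{Prop:Dimensions}, applied to $S^c$, gives
$\dim(\W'\cap\X_S)\ge\dim(\W\cap\X_S)$. As $\dim\C=\nu+m$, the condition on $x_t$ has
codimension at most $\nu+\omega$.

(b) Let $S_t=\{i:(i,t)\in E\}$, and call $t$ \emph{mixed} if $S_t\ne\emptyset,\I$.
For each mixed $t$, choose $w\in\W$ with $\rho_{S_t}w\notin\W$, and a trajectory that
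is zero before time $t$ and equals $w$ at time $t$. Consider a nontrivial combination
of these trajectories, and the earliest $t$ that occurs in it. Its truncation is zero
before $t$ and lies outside $\W$ at $t$, so it is not a trajectory. Thus $\lambda(E)$
is at least the number of mixed times.

We may therefore assume that fewer than $\nu\le n$ times are mixed. Then more than
$T/3-n\ge n$ times have $S_t=\I$, and more than $n$ have $S_t=\emptyset$. Replacing $E$
by its complement if necessary, we find $n\le t_1<t_2$ with $S_{t_1}=\I$ and
$S_{t_2}=\emptyset$. All of $\C$ is reachable at time $t_1$. So we can assign to each
$y\in\K$, linearly, a trajectory with $x_t=M^{t-t_1}y$ for $t\ge t_1$.

Suppose that its truncation $x'$ is a trajectory. Then $x'_t\in\C$. Since the $\psi_e$
are local, they vanish on $x'_t$ for $t\ge t_1$. Hence $x'_t\in\K$ and
$x'_{t+1}=Mx'_t$ for these $t$. It follows that $0=x'_{t_2}=M^{t_2-t_1}y$, so $y=0$.
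Therefore $\lambda(E)\ge\dim\K=\nu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemma:Upper}]
One forced rule pays $g_0(x_0)$. Subtracting $A^tx_0$ from $x_t$ only translates the
tables, so we may take $x_0=0$. Write the components of a trajectory, in the order of
Proposition \ref{Prop:Cuts}(a), as $\xi_1,\dots,\xi_{rT}$, and write the equations of
$\mathcal T$ as $\sum_kH_k\xi_k=0$. Let $\mathcal S_j$ be the image of $\mathcal T$
under the partial sum $\sum_{k\le j}H_k\xi_k$. Its dimension is the value of $\lambda$
on the first $j$ indices, so it is at most $\nu+\omega$. Since $\mathcal S_{rT}=0$, a
sequence is a trajectory exactly when its $j$-th partial sum lies in $\mathcal S_j$
for every $j$.

Before its $j$-th stage, the program stores the coordinates of the partial sum
$s\in\mathcal S_{j-1}$, and all other digits are zero. It guesses $\xi_j$ in at most
$d$ spare digits by optional rules, and pays the table entry of $\xi_j$ by forced
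rules. The pairs $(s,\xi_j)$ with $s+H_j\xi_j\in\mathcal S_j$ form a subspace that maps
onto $\mathcal S_j$. After an invertible linear change of coordinates, this subspace is
defined by the vanishing of one group of digits, and on it a second group holds the new
partial sum. The program makes this change, pays a prohibitive cost for each nonzero
digit in the first group, and erases all digits outside the second.

Erasing a digit, or adding a multiple of one digit to another, takes $q-1$ forced
rules. Using one more digit, which holds zero, we can give the change of coordinates
determinant one. It is then a product of $O(n^2)$ such additions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Families}]
(a) Given a program on $\ell$ digits, clear denominators and take the first system
with $\nu_k>\ell$. Then $k=O(\ell)$ and $\nu_k=\ell+o(\ell)$. Theorem
\ref{Thm:Universal} reduces the program to Problem \ref{Prob:DP} for this system in
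polynomial time, so the exponent is at least $\eta_q$. If $\omega_k=o(k)$, Lemma
\ref{Lemma:Upper} gives the reverse inequality.

(b) Choose integers $j,j'$ with $2^j\le q^{j'}$, and a surjection
$\F^{j'}\to\{0,1\}^j$. Represent $N$ Boolean variables by $\lceil N/j\rceil$ groups of
$j'$ digits, and add one scratch digit. Optional rules guess the groups. For each
clause, a forced rule sets the scratch digit to $1$. Further forced rules, one for each
group and each value of that group that satisfies the clause, take the scratch digit
from $1$ to $0$. A last rule takes it from $1$ to $0$ at cost $1$. The value at $0$ is
zero exactly when the formula is satisfiable, which proves NP-hardness. The program has
$Nj'/j+O(1)$ digits, and $j/j'$ can be taken arbitrarily close to $\log_2q$. With (a),
this proves the second claim.

(c) Take a deterministic machine with a binary tape that decides a PSPACE-complete
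language in polynomial space. Use one digit for each tape cell, each head position and
each control state, and one phase digit. Each transition, at each head position, is a
forced rule of cost zero that requires phase $0$ and sets phase $1$. One more rule
resets the phase, and a last rule costs $1$ in the rejecting state. This program
performs one step of the machine.

Construct $g_1,\dots,g_T$ and $\kappa$ for it as in the proof of Theorem
\ref{Thm:Universal}, omitting the initial holds. Every segment costs at least $\kappa$,
with equality exactly when it is admissible and has no charge. Repeat the costs
$\alpha^{-t}g_t$, $1\le t\le T$, periodically, and take $x_0=M^{-1}z$, where $z$ is the
initial configuration. The discounted cost is the sum over $j\ge0$ of $\alpha^{jT}$
times the cost of the $j$-th segment. Its minimum, which is attained, equals
$\kappa/(1-\alpha^T)$ exactly when the machine never rejects.
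\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:Unconditional}]
(a) By distributivity, each gate computes a minimum of linear forms with nonnegative
integer coefficients. Since the output is correct for all real tables, the coefficient
vectors at the output have the trajectory polytope as their convex hull. The only
integer points of that polytope are its vertices. So the forms at the output are
exactly those of the trajectories.

Consider a gate $G$ that feeds the output. A \emph{context} of $G$ is obtained by
following a path from $G$ to the output and adding one form of the other argument at
each sum gate on the way. Any context plus any form of $G$ is the form of a trajectory.
Hence all forms of $G$ assign values to the same set $E_G\subseteq\Omega$, and all
contexts assign values to its complement. If two trajectories $x$ and $x'$ arise in
this way from $G$, then so does the sequence that agrees with $x$ on $E_G$ and with
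$x'$ elsewhere. The truncation of $x-x'$ to $E_G$ is then a trajectory. So $G$ accounts
for at most $q^{-\lambda(E_G)}|\mathcal T|$ trajectories.

Given a trajectory, trace a derivation of its form down from the output, taking the
argument with the larger set at each sum gate. The size of the set falls by a factor of
at most two at each step, so we meet a gate with $|\Omega|/3\le|E_G|\le2|\Omega|/3$.
By Proposition \ref{Prop:Cuts}(b), each such gate accounts for at most
$q^{-\nu}|\mathcal T|$ trajectories. There are thus at least $q^\nu$ of them.

(b) Let $\ell=\nu-1$. Take the program that guesses $z\in\{0,1\}^\ell$ with $\ell$
optional rules and then has, for each pair $(j,k)$, a forced rule with guard
$z_j=z_k=1$ and $v=0$. Its simulation fits within the horizon. The total penalty, made
finite as above, is a nonnegative linear function on the trajectory polytope. It
vanishes on the face spanned by the admissible trajectories. The indicators $[\beta=1]$
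in step 3 of the forced rules are linear functions that map this face onto the
correlation polytope $\mathrm{conv}\{(z_jz_k)_{j,k}:z\in\{0,1\}^\ell\}$. Kaibel and
Weltge \cite{KW} proved that every polyhedron projecting onto the latter needs at least
$(3/2)^\ell$ inequalities. Passing to a face only adds an equation, so the same bound
holds for the trajectory polytope.
\end{proof}

\section{Illustrative Examples}
\label{Sec:Examples}

Tsakiris and Tarraf propose to study systems that are close to decomposable ones
\cite{TT}. The first example shows that, for exact solution, a change of rank one in
the input matrix can already be as bad as possible.

\begin{example}
Let $q\ge3$, and consider $r\ge3$ double integrators with states
$(y_i,v_i)\in\X_i=\F^2$:
\[
y_{i,t+1}=y_{i,t}+v_{i,t}+u_{0,t},\qquad v_{i,t+1}=v_{i,t}+u_{i,t}.
\]
Without the shared input $u_0$, the problem decomposes into $r$ problems with $q^2$
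states each, and $J^*$ is separable.

With $u_0$, the vectors of $\W$ are those whose $y$-components are all equal. No
nonempty proper subset of $\I$ splits the system. Here $A$ is invertible, $\C=\X$,
$d=2$, $\nu=r-1$ and $\omega=1$. By Corollary \ref{Cor:Functions}, every function on a
subspace of dimension $r-2$ is a value function up to a constant. By Theorem
\ref{Thm:Families}, these systems have exactly the exponent $\eta_q$ of arbitrary
programs, and their discounted problem with periodic costs is PSPACE-hard.
\end{example}

The second example shows why the binary field is excluded.

\begin{example}
Take a connected simple graph with $k\ge3$ vertices and signed incidence matrix
$\partial$. Use one scalar subsystem for each vertex $j$ and each edge $e$:
\[
x_{j,t+1}=x_{j,t}+\sum_e\partial_{je}u_{e,t},\qquad x_{e,t+1}=u_{e,t}.
\]
Here $A$ is diagonal and $\nu=\rank\partial=k-1$. A splitting set that contains an edge
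contains both its ends, and one that omits an edge omits both its ends. So the system is
indecomposable, and it is universal when $q\ge3$.

When $q=2$, the trajectories are the solutions of
$x_{j,t+1}+x_{j,t}+\sum_{e\ni j}x_{e,t+1}=0$. Each unknown occurs in at most two
equations, and the cost is affine in the unknowns, viewed as $0/1$ numbers. Regard the
equations as vertices and the unknowns as edges, with one extra vertex for the unknowns
that occur once. Problem \ref{Prob:DP} then asks for an edge set of minimum weight with
prescribed degree parities, which can be found in polynomial time by matching
\cite{EJ}. This reduction is familiar from decoding with repeated measurements
\cite{DKLP}. Unless $\mathrm P=\mathrm{NP}$, neither Theorem \ref{Thm:Families}(b) nor
the efficient part of Theorem \ref{Thm:Universal} extends to $q=2$. Theorem
\ref{Thm:Unconditional}(a) still applies, and gives $2^{k-1}$ gates for $T\ge6n$.
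\end{example}

\section{Future Work}
\label{Sec:Future}

Three gaps remain. When $\rank A\ne\rank A^2$, we prove universality but have no
polynomial bound on the overhead, because our choice of $M$ may have very large order.
Over the binary field, we do not know which indecomposable systems are universal. When
$\omega$ is comparable to $\nu$ or larger, our lower bounds and Lemma \ref{Lemma:Upper}
do not match. Our results also concern exact solutions, and the simulation uses large
time-varying penalties. They do not rule out useful approximate decompositions for
restricted classes of costs.

\end{document}
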